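# The price of tiers in assumption-free stable ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inflated full ranking of Liang, Soloff, Barber and Willett converts scores that are stable up to perturbations of size $\varepsilon$ into a stable set of permutations. It orders any two items whose scores differ by $\varepsilon/\sqrt2$, whatever the number $L$ of items. Published rankings often express uncertainty more simply, by grouping the items into tiers. We ask how narrow the tiers of a stable tier list can be. For deterministic functions of the scores, the optimal worst-case width is of order $L\varepsilon$. We determine it within a factor of four, with no symmetry or monotonicity assumption, by means of a volume inequality of Besicovitch type. A random seed removes the dependence on $L$. If conflicts are allowed with probability $\beta$, the optimal width for tiers that respect the order of the scores is $\varepsilon/\sqrt{2\beta}+O(\varepsilon)$ for large $L$. Without this restriction, width $O(\varepsilon\log^{3/2}(1/\beta))$ is attainable, and order $\varepsilon\min\{L,\log(1/\beta)\}$ is necessary. Finally, for every class of partial orders that contains the total orders and is closed under deleting and duplicating items, the optimal deterministic width is of order either $\varepsilon$ or $L\varepsilon$, and we characterize the two cases.

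## 1 Introduction

Letter grades, star ratings and leaderboard tiers all deal with near-ties in the same way: they order groups of items and make no claim within a group. Such a report is easy to read. To be trusted, it should also be stable. If one item is placed in a higher tier than another, then deleting a single observation should not produce the opposite verdict.

Liang et al. (2025) showed that stable ranking is possible with no assumptions on the data and no dependence on the number of items, when the output may be an arbitrary set of permutations. This paper studies what happens to their guarantee when the output must be a tier list.

### 1.1 Problem setting

We use the two-stage model of Liang et al. (2025), with $L\ge2$ items.

**Step 1:** a learning algorithm $\mathcal A$ maps a dataset $\mathcal D$ of size $n$ to scores $\mathcal A(\mathcal D)\in\mathbb R^L$.

**Step 2:** a ranking operation $\mathcal R$, which sees only the scores, returns a nonempty set of permutations of $[L]$.

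Write $\mathcal D^{\setminus i}$ for the dataset without its $i$th point, and $\|\cdot\|$ for the Euclidean norm. The algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-stable* if, for every $\mathcal D$, we have $\|\mathcal A(\mathcal D)-\mathcal A(\mathcal D^{\setminus i})\|\ge\varepsilon$ for at most $\delta n$ indices $i$. The procedure $\mathcal R\circ\mathcal A$ has *full ranking stability $\delta$* if, for every $\mathcal D$, its outputs on $\mathcal D$ and $\mathcal D^{\setminus i}$ are disjoint for at most $\delta n$ indices $i$.

The inflated full ranking turns the first property into the second. Moreover, all the permutations it returns place $i$ before $j$ whenever the score of $i$ exceeds that of $j$ by at least
$$\tau:=\varepsilon/\sqrt2 .$$

Neither obvious way of forming tiers has both of these properties. Fixed grade boundaries give narrow tiers, but an arbitrarily small perturbation can move two items across a boundary in opposite directions. Boundaries placed only in large gaps between scores are stable, but a long run of closely spaced scores then becomes a single tier. This leads to our question.

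> How far apart must two scores be before a stable tier list can guarantee to separate them?

### 1.2 Our contributions

We call this distance the *width* of the operation. The table summarizes our bounds on the smallest possible width. In the last two rows, $\beta$ bounds the probability over a random seed that two given nearby score vectors receive conflicting tier lists, and $c,C$ are absolute constants.

| Tier operation | Lower bound | Upper bound | Results |
|---|---|---|---|
| Deterministic | $L\varepsilon/(2e)$ | $(L-1)\varepsilon/\sqrt2$ | Prop. 5, Thm. 6 |
| Randomized, order-preserving | $\tau(\beta^{-1/2}-2)$, if $L\ge\beta^{-3/2}$ | $\tau\beta^{-1/2}$ | Thms. 8, 9 |
| Randomized | $c\varepsilon\min\{L,\log\frac1\beta\}$ | $C\varepsilon\min\{L,\log^{3/2}\frac8\beta\}$ | Prop. 5, Thms. 12, 13 |

The first row is our main result. It shows that a deterministic guarantee free of $L$ is impossible for tiers. The last row shows that the optimal randomized width is polylogarithmic in $1/\beta$, although we do not determine the exponent. Theorem 15 extends the first row to other kinds of output: a width free of $L$ is possible exactly when the output can express arbitrarily long chains of intransitive ties.

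## 2 A framework for stable tier lists

We first define the outputs and the two requirements placed on them. Throughout, $\varepsilon>0$ and $\beta\in(0,1)$.

**Definition 1 (Tier list).** A tier list is an ordered partition of $[L]$ into nonempty tiers. We write $i\succ j$ if $i$ lies in a higher tier than $j$, and we identify the tier list with the set of permutations that respect $\succ$. A *cut* is a nonempty proper subset of $[L]$ that is the union of the first several tiers. Two tier lists *conflict* if $i\succ j$ in one and $j\succ i$ in the other, for some $i,j$.

For two tier lists, the following are equivalent:

* they share a permutation;
* they do not conflict;
* every cut $S$ of one is *nested* with every cut $S'$ of the other, meaning that $S\subseteq S'$ or $S'\subseteq S$.

Indeed, a shared permutation rules out a conflict. Items $i\in S\setminus S'$ and $j\in S'\setminus S$ would give a conflict. If all the cuts form a chain, extending it to a maximal chain gives a shared permutation.

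A *tier operation* is a ranking operation that always returns a tier list. We often specify one by integer grades $g_1,\dots,g_L$, with $i\succ j$ when $g_i>g_j$.

**Definition 2 (Compatibility).** An operation $\mathcal R$ is *$\varepsilon$-compatible* if $\mathcal R(w)\cap\mathcal R(v)\ne\varnothing$ whenever $\|w-v\|<\varepsilon$. An operation $\mathcal R(\cdot,\xi)$ with a random seed $\xi$ is *$(\varepsilon,\beta)$-compatible* if
$$\mathbb P_\xi\{\mathcal R(w,\xi)\cap\mathcal R(v,\xi)=\varnothing\}\le\beta\quad\text{for all } w,v \text{ with }\|w-v\|<\varepsilon .$$

The deterministic condition comes from Soloff et al. (2024) and Liang et al. (2025), who use it to pass from stable scores to stable outputs. It is also necessary. Suppose that, for some $n\ge2$ and $\delta<1$, the procedure $\mathcal R\circ\mathcal A$ has full ranking stability $\delta$ for every $(\varepsilon,\delta)$-stable $\mathcal A$. Letting $\mathcal A$ return $w$ at sample size $n$ and $v$ at sample size $n-1$ shows that $\mathcal R$ is $\varepsilon$-compatible.

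In the randomized case, the seed is drawn once, independently of the data. If $\mathcal A$ is $(\varepsilon,\delta)$-stable, then on every dataset the expected fraction of deletions that cause a conflict is at most $\delta+\beta$.

**Definition 3 (Width).** An operation has *width* $\eta>0$ if, whenever $w_i-w_j\ge\eta$, item $i$ precedes item $j$ in every permutation of $\mathcal R(w)$. A randomized operation must have this property for every seed.

Thus a tier operation of width $\eta$ can tie or misorder two items only when their scores differ by less than $\eta$.

### 2.1 The gap method

**Definition 4 (Gap rule).** The gap rule returns the tier list whose cuts are the nonempty proper subsets $S\subset[L]$ with $\min_{i\in S}w_i-\max_{j\notin S}w_j\ge\tau$.

This is the finest tier list containing the inflated full ranking, as follows from Liang et al. (2025, Props. 6 and 11) and Soloff et al. (2024, Lemma 15).

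**Stability guarantee:** The gap rule is stable, but its width grows with the number of items.

**Proposition 5.** *The gap rule is $\varepsilon$-compatible and has width $(L-1)\tau$.*

**Optimality of the method:** For permutation-invariant operations, the swapping argument of Liang et al. (2025, Prop. 9) shows that this width is unavoidable. Exchanging two scores that differ by less than $\tau$ moves $w$ by less than $\varepsilon$, so the two items must share a tier.

This argument says nothing about operations that treat different items differently. Such an operation might give each item its own boundaries, adapt them to all the other scores, or place an item above one with a slightly higher score. Our main theorem shows that these freedoms together gain less than a factor of $\sqrt2\,e<4$.

Let $H_L=\{w\in\mathbb R^L:\sum_jw_j=0\}$, with its $(L-1)$-dimensional volume.

**Theorem 6.** *Let $\mathcal R$ be any $\varepsilon$-compatible tier operation of finite width $\eta$. Then $\mathcal R$ places all $L$ items in a single tier on an open subset of $H_L$ of volume at least $L!\,(\varepsilon/2)^{L-1}$. Consequently,*
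$$\eta\ \ge\ \frac\varepsilon2\Big(\frac{L!}{\sqrt L}\Big)^{1/(L-1)}\ \ge\ \frac{L\varepsilon}{2e}.$$

The proof measures the distance from $w$ to the region where each possible cut is used. These distances define a continuous map of degree one, which must cover a cube of side $\varepsilon/2$ for each of the $L!$ permutations. Distance functions cannot increase volume, so the single-tier region must have room for all of these cubes.

For a sense of scale, the Netflix experiment of Liang et al. (2025) has $L=17{,}770$ and $\varepsilon=0.01$. At these values the inflated full ranking has width about $0.007$, while the bound of Theorem 6 exceeds $32$.

### 2.2 The shifted grid method

We now allow a seed. Call a tier operation *order-preserving* if, for every seed, $i\succ j$ implies $w_i>w_j$.

A natural attempt is to shift an evenly spaced grid of boundaries by one random offset. This fails when the scores are dense, because a small perturbation can exchange items across almost any common boundary. The remedy is to give different score vectors independent offsets.

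**Definition 7 (Shifted grid).** Let $h=\tau/\sqrt\beta$. Partition $\mathbb R^L$ into half-open cubes of side $\beta h/L$, and let $c(w)$ be the cube containing $w$. The seed consists of independent offsets $\theta_c\sim\mathrm{Unif}[0,h)$, one for each cube. The grades are
$$g_j(w)=\big\lfloor (w_j-\theta_{c(w)})/h\big\rfloor .$$

**Stability guarantee:** A conflict requires a single score to cross a boundary of each grid. For independent grids, the probability of this is quadratic in the change of that score, so summing over the items gives the squared Euclidean norm.

**Theorem 8.** *For every $L$, the shifted grid is order-preserving, is $(\varepsilon,\beta)$-compatible, and has width $\tau\beta^{-1/2}$.*

**Optimality of the method:** For large $L$, neither the rate nor the leading constant can be improved.

**Theorem 9.** *If $L\ge\beta^{-3/2}$, then every order-preserving, $(\varepsilon,\beta)$-compatible tier operation of width $\eta$ satisfies $\eta\ge\tau(\beta^{-1/2}-2)$.*

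### 2.3 The race method

If nearly tied items may be misordered, conflicts can be made far less likely. The idea is to apply a gap rule to about $\log(1/\beta)$ noisy copies of the whole score vector, in place of the $L$ items.

We need two known tools. A *race* is a Poisson process of points $p=(z_p,t_p)\in\mathbb R^L\times(0,\infty)$ with Lebesgue intensity. Given a probability density $q$ on $\mathbb R^L$, assign to $p$ the arrival time $t_p/q(z_p)$. By the mapping and marking theorems, the finite arrival times form a unit-rate Poisson process. The corresponding locations, in order of arrival, are i.i.d. with density $q$ and independent of the times (Maddison, 2016; Li and El Gamal, 2018).

The second tool is the rounding scheme of Kindler et al. (2008), in the following form. We include a proof for completeness.

**Lemma 10.** *For every $r>0$, there is a random map $Q:\mathbb R^L\to\mathbb R^L$ such that $\|Q(x)-x\|_\infty\le r$ always, and $\mathbb P\{Q(x)\ne Q(x')\}\le\pi\|x-x'\|/r$ for all $x,x'$.*

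**Definition 11 (Race rule).** Let
$$m=\lceil\log(8/\beta)\rceil,\qquad \sigma=54\,m^{3/2}\varepsilon,\qquad r=4\sigma .$$
Let $\phi$ be the density of $\mathcal N(0,\sigma^2I_L)$, and let $\psi(x)_j=\operatorname{sign}(x_j)(|x_j|-r)_+$. The seed consists of $m$ independent races and an independent map $Q$ from Lemma 10. Given $w$, proceed as follows.

1. Give each point $p$ the time $T_p(w)=t_p/\phi(z_p-w)$ and the *delay*
$$u_p(w)=\log T_p(w)-\min_{p'}\log T_{p'}(w),$$
where the minimum is over the race containing $p$. Call $p$ *active* at $w$ if $u_p(w)<1$.
2. The delays of the active points, pooled over all $m$ races, divide $[0,1]$ into intervals. Let $\theta$ be the left endpoint of the leftmost longest interval, and set $I(w)=\{p:u_p(w)\le\theta\}$.
3. For a tuple $\mathbf p$ consisting of one point from each race, let $\bar z_{\mathbf p}$ be the average of its $m$ locations, and put
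$$y_{\mathbf p}(w)=\bar z_{\mathbf p}+Q\big(\psi(w-\bar z_{\mathbf p})\big).$$
4. Let $Y(w)$ be the coordinatewise maximum of $y_{\mathbf p}(w)$ over the tuples whose points all lie in $I(w)$. Return the grades $g_j(w)=\lfloor Y_j(w)/(4r)\rfloor$.

The set $I(w)$ contains the earliest point of every race, so there is at least one tuple in step 4. For each $w$, almost surely every race has an earliest point and finitely many active points. When this fails, we set $Y(w)=w$.

**Stability guarantee:** Step 2 makes the selected sets at nearby inputs nested with high probability, and step 4 then makes all grades move in the same direction. The correction in step 3 keeps every coordinate accurate, however large $L$ is. Because of the averaging, this correction very rarely reacts to a perturbation.

**Theorem 12.** *For every $L$, the race rule is $(\varepsilon,\beta)$-compatible and has width $1728\,\varepsilon\,\lceil\log(8/\beta)\rceil^{3/2}$.*

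**Near-optimality of the method:** A robust form of Theorem 6 shows that a logarithm is needed.

**Theorem 13.** *Every $(\varepsilon,\beta)$-compatible tier operation of width $\eta$ satisfies*
$$\eta\ge\frac{\varepsilon}{500}\min\{L,\log(1/\beta)\}.$$

### 2.4 Connecting tier lists to other partial orders

We return to deterministic operations and ask which feature of tier lists causes the factor $L$. Identify a partial order on $[L]$ with its set of linear extensions. To *duplicate* an item is to add a new item that is incomparable to it and has the same relations to all the others.

**Definition 14 (Format).** A format is a class of finite partial orders that contains all total orders and is closed under isomorphism, deletion of an item, and duplication of an item.

Tier lists are the smallest format. Other examples are series-parallel orders, semiorders and interval orders. Let $P_t$ be the order on $[t]$ in which $a\succ b$ exactly when $a\ge b+2$. In this order, each item is tied only with its immediate neighbors.

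**Theorem 15.** *Let $\mathcal F$ be a format, and consider $\varepsilon$-compatible operations whose outputs lie in $\mathcal F$.*

*(a) If $P_t\in\mathcal F$ for every $t$, then width $\sqrt2\,\varepsilon$ is attainable for every $L$.*

*(b) If $P_t\notin\mathcal F$ for some $t$, then $t\ge3$, and every attainable width is at least $L\varepsilon/(2e(t-2))$. Width $(L-1)\tau$ is attainable.*

No intermediate rate of growth in $L$ occurs. For example, series-parallel orders exclude $P_4$ (Valdes et al., 1982), so they require width at least $L\varepsilon/(4e)$. In contrast, part (a) is attained by ordinary grades, with the convention that adjacent grades are too close to call.

## 3 Discussion

We now compare these results with earlier work and describe their limits.

### 3.1 Related work

The closest work is Liang et al. (2025), which builds on the inflated argmax of Soloff et al. (2024). The optimality results of both papers assume permutation invariance, and neither restricts the form of the output. Asudeh et al. (2018), Campbell and Moskovitch (2026), and Chen and Jagadish (2026) measure the stability of a given ranking, and Campbell and Moskovitch also detect dense groups of similar items. Kline et al. (2024) construct grades that trade informativeness against posterior misranking risk. We are not aware of earlier bounds on the width of stable tiers. Intransitive indifference goes back at least to the semiorders of Luce (1956), and Theorem 15 gives a quantitative sense in which stability requires it.

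Deterministic rounding has been studied through secluded partitions and the neighborhood Sperner lemma (Vander Woude et al., 2023), which Chen et al. (2026) use to obtain nearly tight bounds for list replicability. That lemma also applies here. Fix one score at $\eta$, let the others range over $[0,2\eta]$, and color each input by the set of items placed above the fixed item. An open ball of radius $\varepsilon/2$ then sees at most $L$ colors, which gives $\eta\gtrsim\varepsilon\sqrt L/\log L$. Theorem 6 improves this to the correct order.

Bounding volume by a degree argument for distance functions is the method of Besicovitch (1952); see also Gromov (1983) and Kinneberg (2014). Our map into a union of cubes resembles the rectangular nerve of Guth (2011). What is specific to ranking is that the cubes are indexed by maximal chains of cuts, so there are $L!$ of them.

A shared seed is also the basis of replicability (Impagliazzo et al., 2022; Hopkins et al., 2024), which asks for identical outputs. Sorting the rounded scores of Kindler et al. (2008) gives identical tier lists with probability $1-\beta$ at width $O(\varepsilon/\beta)$. Subdividing the segment from $\eta e_1$ to $\eta e_2$, where $e_j$ is the $j$th basis vector, shows that identical outputs require width at least $\tau(1/\beta-1)$. Theorem 12 shows that merely avoiding conflicts is exponentially cheaper. Its proof uses the likelihood-ratio calculation familiar from the Gaussian mechanism (Dwork and Roth, 2014).

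### 3.2 Summary and future directions

For deterministic operations, reporting tiers costs a factor of order $L$ in resolution, and the tiers obtained from the inflated full ranking are optimal up to a constant. The cost can be avoided by letting tiers overlap or by drawing a seed.

Our lower bounds concern the worst input, and they concern operations that see only the scores and the seed. The second condition matters. An operation that is told $n$ could use the boundaries $2\varepsilon\mathbb Z$ for even $n$ and $\varepsilon+2\varepsilon\mathbb Z$ for odd $n$. By (4) below, this gives leave-one-out stability at width $2\varepsilon$. However, two datasets of the same size could then receive conflicting tiers at arbitrarily close scores. If that is also to be excluded, Theorem 6 applies at each $n$.

Compatibility only rules out reversals. In particular, the shifted grid may move all of its boundaries after a small perturbation. The race rule has large constants, and we do not give an efficient implementation of it.

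Two questions remain open: the sharp constant in Theorem 6, and the true exponent of $\log(1/\beta)$, which lies between $1$ and $3/2$.

## References

Asudeh, A., Jagadish, H. V., Miklau, G., and Stoyanovich, J. (2018). On obtaining stable rankings. arXiv:1804.10990.

Besicovitch, A. S. (1952). On two problems of Loewner. *Journal of the London Mathematical Society*, 27.

Campbell, F. S. and Moskovitch, Y. (2026). Local stability of rankings. arXiv:2603.09724.

Chen, H. and Jagadish, H. V. (2026). The general stability of ranking. arXiv:2607.01546.

Chen, M., Bastan, A., Pavan, A., and Vinodchandran, N. V. (2026). The price of list replicability: Tight bounds for bias estimation. arXiv:2611.04532.

Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9.

Federer, H. (1969). *Geometric Measure Theory*. Springer.

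Gromov, M. (1983). Filling Riemannian manifolds. *Journal of Differential Geometry*, 18.

Guth, L. (2011). Volumes of balls in large Riemannian manifolds. *Annals of Mathematics*, 173.

Hopkins, M., Impagliazzo, R., Kane, D., Liu, S., and Ye, C. (2024). Replicability in high dimensional statistics. *FOCS*.

Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. (2022). Reproducibility in learning. *STOC*.

Kindler, G., O'Donnell, R., Rao, A., and Wigderson, A. (2008). Spherical cubes and rounding in high dimensions. *FOCS*.

Kinneberg, K. (2014). Discrete length-volume inequalities and lower volume bounds in metric spaces. arXiv:1410.5692.

Kline, P., Rose, E. K., and Walters, C. R. (2024). A discrimination report card. *American Economic Review*, 114.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64.

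Liang, R., Soloff, J. A., Barber, R. F., and Willett, R. (2025). Assumption-free stability for ranking problems. arXiv:2506.02257.

Luce, R. D. (1956). Semiorders and a theory of utility discrimination. *Econometrica*, 24.

Maddison, C. J. (2016). A Poisson process model for Monte Carlo. In *Perturbations, Optimization, and Statistics*. MIT Press.

Soloff, J. A., Barber, R. F., and Willett, R. (2024). Building a stable classifier with the inflated argmax. arXiv:2405.14064.

Valdes, J., Tarjan, R. E., and Lawler, E. L. (1982). The recognition of series parallel digraphs. *SIAM Journal on Computing*, 11.

Vander Woude, J., Dixon, P., Pavan, A., Radcliffe, J., and Vinodchandran, N. V. (2023). Geometry of rounding: Near optimal bounds and a new neighborhood Sperner's lemma. arXiv:2304.04837.

## A Proofs of theoretical results

Write $\operatorname{range}(w)=\max_jw_j-\min_jw_j$. We often use the inequality
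$$|(w_i-w_j)-(v_i-v_j)|\le\sqrt2\,\|w-v\|. \tag{1}$$
A tier operation on $L$ items can be *restricted* to $d\le L$ items by setting the other scores to zero and deleting those items from the output. Restriction preserves width, compatibility and the order-preserving property.

### A.1 Proof of Proposition 5

If $i\succ j$ at $w$ and $j\succ i$ at $v$, then $w_i-w_j\ge\tau$ and $v_i-v_j\le-\tau$. By (1), $\|w-v\|\ge\sqrt2\tau=\varepsilon$. This proves compatibility.

If $w_i-w_j\ge(L-1)\tau$, then one of the at most $L-1$ consecutive gaps between these two scores is at least $\tau$. Hence $i\succ j$. ∎

### A.2 Proof of Theorem 6

We use the following inequality, which is proved in Section A.9.

**Lemma 16.** *Let $d\ge2$, $\rho>0$ and $B\ge0$. For each nonempty proper subset $S\subset[d]$, let $A_S\subseteq H_d$ be an arbitrary set. Suppose that:*

*(i) if $w\in A_S$, $v\in A_{S'}$ and $\|w-v\|<\rho$, then $S$ and $S'$ are nested;*

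*(ii) if $w\in A_S$, $i\in S$ and $j\notin S$, then $w_j-w_i\le B$;*

*(iii) the open set $U=H_d\setminus\bigcup_S\overline{A_S}$ is bounded.*

*Then $\operatorname{vol}(U)\ge d!\,(\rho/2)^{d-1}$.*

We also need two elementary facts. The set $\{w\in H_d:\operatorname{range}(w)\le a\}$ is the one-to-one orthogonal projection of the union of the $d$ facets of $[0,a]^d$ that contain the origin. Each facet projects to a set of volume $a^{d-1}/\sqrt d$. Therefore
$$\operatorname{vol}\{w\in H_d:\operatorname{range}(w)\le a\}=\sqrt d\,a^{d-1}. \tag{2}$$
For $d\ge2$, Stirling's bound gives
$$d!/\sqrt d\ \ge\ \sqrt{2\pi}\,(d/e)^d\ \ge\ (d/e)^{d-1}. \tag{3}$$

Now let $A_S=\{w\in H_L:S\text{ is a cut of }\mathcal R(w)\}$. Compatibility gives (i) with $\rho=\varepsilon$, and the width condition gives (ii) with $B=\eta$. At a point $w\in U$ there is no cut, so all items share a tier and $\operatorname{range}(w)<\eta$. This gives (iii). By Lemma 16 and (2),
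$$L!\,(\varepsilon/2)^{L-1}\le\operatorname{vol}(U)\le\sqrt L\,\eta^{L-1}.$$
Rearranging and applying (3) completes the proof. ∎

### A.3 Proof of Theorem 8

At a fixed input, the grade is a nondecreasing function of the score, and it increases by one when the score increases by $h$. So the rule is order-preserving and has width $h$.

Fix $w,v$ with $\|w-v\|<\varepsilon$. If $c(w)=c(v)$, the two inputs use the same offset, and the probability that any grade differs is at most $\sum_j|w_j-v_j|/h\le\beta$.

Otherwise their offsets $\theta,\theta'$ are independent. Suppose that $i\succ j$ at $w$ and $j\succ i$ at $v$. Then there are $t\in\theta+h\mathbb Z$ and $t'\in\theta'+h\mathbb Z$ with $w_j<t\le w_i$ and $v_i<t'\le v_j$. According to whether $t\le t'$ or $t>t'$, we obtain
$$w_j<t\le t'\le v_j\qquad\text{or}\qquad v_i<t'<t\le w_i. \tag{4}$$

For a given item $\ell$, at most one of these patterns is possible, depending on the sign of $v_\ell-w_\ell$. That pattern confines $(t,t')$ to a triangle of area $(w_\ell-v_\ell)^2/2$. The expected number of points of the uniformly shifted lattice $(\theta,\theta')+h\mathbb Z^2$ in a set equals its area divided by $h^2$. The probability of a conflict is therefore at most
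$$\sum_{\ell}\frac{(w_\ell-v_\ell)^2}{2h^2}<\frac{\varepsilon^2}{2h^2}=\beta .\qquad ∎$$

### A.4 Proof of Theorem 9

Suppose that $\eta<\tau(\beta^{-1/2}-2)$. Put
$$N=\lfloor\eta/\tau\rfloor+1,\qquad s=\eta/N<\tau,\qquad M=N^2 .$$
Then $N+1<\beta^{-1/2}$, so $(N+1)M\le L$. We restrict the operation to $(N+1)M$ items.

Say that an item is on *level* $b$ if its score is $bs$. Call a score vector *balanced* if it has $M$ items on each of the levels $0,\dots,N$.

Since the operation is order-preserving, items on the same level share a tier. Since $Ns=\eta$, level $N$ is in a higher tier than level $0$. So for every balanced vector and every seed, there is some $b\in[N]$ such that level $b$ is in a higher tier than level $b-1$. We then say that the vector *splits at $b$*. Fix $b$ such that a uniformly random balanced vector, with an independent seed, splits at $b$ with probability $\alpha\ge1/N$.

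Independently of the seed, choose $x$ uniformly among the vectors with $M+1$ items on level $b-1$, with $M-1$ items on level $b$, and with $M$ items on every other level. Choose two distinct items $i,j$ uniformly from level $b-1$ of $x$, and let
$$w=x+se_i,\qquad v=x+se_j .$$
By symmetry, each of $w$ and $v$ is a uniformly random balanced vector. Also $\|w-v\|=\sqrt2s<\varepsilon$. If both split at $b$, then $i\succ j$ at $w$ and $j\succ i$ at $v$, which is a conflict.

Given $x$ and the seed, let $K$ be the number of items $\ell$ on level $b-1$ such that $x+se_\ell$ splits at $b$. Then $\mathbb EK=(M+1)\alpha$. By compatibility and Jensen's inequality,
$$\beta\ \ge\ \frac{\mathbb E[K(K-1)]}{(M+1)M}\ \ge\ \frac{\alpha\big((M+1)\alpha-1\big)}{M}\ \ge\ \frac{N^2-N+1}{N^4}\ \ge\ \frac1{(N+1)^2}.$$
The last step uses $(N^2-N+1)(N+1)=N^3+1$. This contradicts $N+1<\beta^{-1/2}$. ∎

### A.5 Proof of Theorem 12

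**Width.** For every $x$, we have $\|\psi(x)-x\|_\infty\le r$ and $\|Q(\psi(x))-\psi(x)\|_\infty\le r$. Taking $x=w-\bar z_{\mathbf p}$ gives
$$\|y_{\mathbf p}(w)-w\|_\infty\le2r\quad\text{for all }\mathbf p\text{ and }w. \tag{5}$$
Hence $\|Y(w)-w\|_\infty\le2r$ for every seed. If $w_i-w_j\ge8r$, then $Y_i(w)-Y_j(w)\ge4r$, and so $g_i(w)>g_j(w)$. The rule therefore has width $8r=1728\,m^{3/2}\varepsilon$.

**Three likely events.** Fix $w\neq v$ with $\|w-v\|<\varepsilon$, and put $\gamma=1/(18m)$. Consider the following events.

* $E_1$: at most $9m$ points are active at $w$.
* $E_2$: every point $p$ active at $w$ satisfies $|\log T_p(v)-\log T_p(w)|<\gamma$.
* $E_3$: every tuple $\mathbf p$ of points active at $w$ satisfies $y_{\mathbf p}(w)=y_{\mathbf p}(v)$.

Number the points of each race in order of arrival at $w$. Whether a point is active depends only on the arrival times. Conditionally on these times, the locations are i.i.d. $\mathcal N(w,\sigma^2I_L)$.

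For $E_1$, let $T_1<T_2<\cdots$ be the arrival times in one race. The ratio $T_1/T_{k+1}$ is distributed as the minimum of $k$ independent uniform variables on $[0,1]$. So more than $k$ points of this race are active with probability $(1-1/e)^k$. The numbers of active points in the $m$ races are thus independent geometric variables of mean $e$. By Hoeffding's inequality,
$$\mathbb P(E_1^c)=\mathbb P\{\mathrm{Bin}(9m,1/e)<m\}\le\exp\big(-\tfrac29(9/e-1)^2m\big)\le e^{-m}.$$
It also follows that the expected number of active points is $em$, and the expected number of tuples of active points is $e^m$.

For $E_2$, let $s=\|w-v\|/\sigma<\gamma/(3\sqrt m)$. Conditionally on the times,
$$\log T_p(v)-\log T_p(w)=\log\frac{\phi(z_p-w)}{\phi(z_p-v)}\sim\mathcal N(s^2/2,\,s^2).$$
Since $s^2/2\le\gamma/3$, this variable can have absolute value at least $\gamma$ only if it is at least $2\sqrt m$ standard deviations from its mean. Therefore
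$$\mathbb P(E_2^c)\le em\cdot2e^{-2m}\le2e^{-m}.$$

For $E_3$, condition on the times and fix a tuple. Then $w-\bar z_{\mathbf p}\sim\mathcal N(0,\sigma^2I_L/m)$. Let $D=\psi(w-\bar z_{\mathbf p})-\psi(v-\bar z_{\mathbf p})$. We always have $|D_j|\le|w_j-v_j|$. Moreover, $D_j=0$ when $|(w-\bar z_{\mathbf p})_j|\le3\sigma$, because $3\sigma+\varepsilon\le r$. Consequently,
$$\mathbb E\|D\|^2\le2e^{-9m/2}\sum_j(w_j-v_j)^2\le2e^{-9m/2}\varepsilon^2 .$$
The map $Q$ is independent of the races. Lemma 10 and a union bound over the tuples of active points give
$$\mathbb P(E_3^c)\le e^m\cdot\frac\pi r\cdot\sqrt2\,e^{-9m/4}\varepsilon\le e^{-m}.$$

The same bounds hold with $w$ and $v$ exchanged. All six events therefore hold with probability at least $1-8e^{-m}\ge1-\beta$. We show that there is then no conflict.

**The selected sets are nested.** In each race, the earliest point at $w$ is active at $w$, and the earliest point at $v$ is active at $v$. By both versions of $E_2$, the minimum log-times at $w$ and $v$ differ by less than $\gamma$. Hence
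$$|u_p(w)-u_p(v)|<2\gamma\quad\text{for every }p\text{ active at }w\text{ or at }v. \tag{6}$$

By $E_1$, and because $0$ is one of the delays, step 2 produces at most $9m$ intervals. The longest has length at least $1/(9m)=2\gamma$. So at each of the two inputs, every unselected point has delay at least $2\gamma$ larger than every selected point.

Suppose that $p\in I(w)\setminus I(v)$ and $p'\in I(v)\setminus I(w)$. Then $u_{p'}(w)-u_p(w)\ge2\gamma$ and $u_p(v)-u_{p'}(v)\ge2\gamma$. Adding these inequalities gives
$$\big(u_p(v)-u_p(w)\big)+\big(u_{p'}(w)-u_{p'}(v)\big)\ge4\gamma .$$
Selected points are active, so this contradicts (6).

**The grades do not conflict.** By symmetry, assume $I(w)\subseteq I(v)$. By $E_3$, the vector $Y(w)$ is the maximum of $y_{\mathbf p}(v)$ over a nonempty subfamily of the tuples that define $Y(v)$. Together with (5), this gives
$$v_j-2r\le Y_j(w)\le Y_j(v)\le v_j+2r\quad\text{for every }j.$$
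Thus $g_j(v)-g_j(w)\in\{0,1\}$ for every $j$, and each difference $g_i-g_j$ changes by at most one. A conflict would require a change of at least two. ∎

### A.6 Proof of Theorem 13

The inputs $\eta e_1$ and $\eta e_2$ receive conflicting tier lists for every seed. Since $\beta<1$, their distance is at least $\varepsilon$, so $\eta\ge\tau$.

Let $\lambda=\min\{L,\log(1/\beta)\}$. If $\lambda<10$, we are done. Otherwise put $d=\lfloor\lambda/5\rfloor$, so that
$$2\le d\le L,\qquad d\ge\lambda/10,\qquad\beta\le e^{-5d}.$$
Restrict the operation to $d$ items, and put $\eta'=2\eta$. For each seed, we will discard the cuts that may cause conflicts, add some cuts at large gaps, and apply Lemma 16.

**Discretization.** Let $X\subset H_d$ be a maximal set with pairwise distances at least $\varepsilon/4$. Let $x(w)$ be a nearest point of $X$ to $w$, with ties broken by a fixed enumeration of $X$. Then $\|w-x(w)\|\le\varepsilon/4$. By (1), the operation $\mathcal R'(w)=\mathcal R(x(w),\xi)$ on $H_d$ has width $\eta+\tau/2$, and hence width $\eta'$.

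Call $w$ *bad* if $\mathcal R(x(w),\xi)$ conflicts with $\mathcal R(x',\xi)$ for some $x'\in X$ with $\|x'-x(w)\|<\varepsilon$. The open balls of radius $\varepsilon/8$ around these points $x'$ are disjoint and lie in a ball of radius $9\varepsilon/8$. There are therefore at most $9^{d-1}$ such points, and
$$\mathbb P_\xi\{w\text{ is bad}\}\le9^{d-1}\beta. \tag{7}$$

**Two types of cuts.** Fix the seed. For a nonempty proper subset $S\subset[d]$, let $A_S$ consist of the points $w\in H_d$ that satisfy at least one of the following conditions.

1. The point $w$ is not bad, and $S$ is the top tier of $\mathcal R'(w)$.
2. We have $\min_{i\in S}w_i-\max_{j\notin S}w_j\ge\varepsilon$ and $\max_{j\notin S}w_j\le\max_\ell w_\ell-\eta'-\varepsilon$.

Condition (ii) of Lemma 16 holds with $B=\eta'$. To check (i) with $\rho=\varepsilon/2$, take $w\in A_S$ and $v\in A_{S'}$ with $\|w-v\|<\varepsilon/2$. By (1), each difference of two scores changes by less than $\varepsilon$ between $w$ and $v$.

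* If both memberships are of type 1, then $\|x(w)-x(v)\|<\varepsilon$. Since $w$ is not bad, $S$ and $S'$ are nested.
* If both are of type 2, a pair $i\in S\setminus S'$, $j\in S'\setminus S$ would have its score difference change by at least $2\varepsilon$. So $S$ and $S'$ are nested.
* Suppose that the first is of type 1 and the second is of type 2. Let $v_a=\max_\ell v_\ell$. Every $j\notin S'$ has $v_a-v_j\ge\eta'+\varepsilon$, so $w_a-w_j\ge\eta'$. Then $j$ is not in the top tier of $\mathcal R'(w)$, which proves $S\subseteq S'$. The opposite case is symmetric.

Now suppose that $w$ lies in no $A_S$. Since there is no cut of type 2, every consecutive gap whose lower score is at most $\max_\ell w_\ell-\eta'-\varepsilon$ is smaller than $\varepsilon$. Therefore $\operatorname{range}(w)\le\eta'+d\varepsilon$, which verifies (iii). Since there is no cut of type 1, either $w$ is bad or $\mathcal R'(w)$ has a single tier. In the latter case $\operatorname{range}(w)<\eta'$.

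**Comparison of volumes.** Lemma 16 and (2) now give, for every seed,
$$d!\,(\varepsilon/4)^{d-1}\le\sqrt d\,(\eta')^{d-1}+\operatorname{vol}\{w\in H_d: w\text{ is bad},\ \operatorname{range}(w)\le\eta'+d\varepsilon\}.$$
Take expectations, apply Fubini's theorem with (7) and (2), and divide by $\sqrt d$. By (3),
$$\Big(\frac{d\varepsilon}{4e}\Big)^{d-1}\le(\eta')^{d-1}+\beta\,9^{d-1}(\eta'+d\varepsilon)^{d-1}.$$
If $\eta'\le d\varepsilon/(8e)$, the first term on the right is at most half of the left side. We would then have
$$\tfrac12\le\beta\,(36e+4.5)^{d-1}\le\beta e^{5(d-1)}\le e^{-5},$$
which is false. Hence $\eta>d\varepsilon/(16e)\ge\lambda\varepsilon/(160e)\ge\lambda\varepsilon/500$. ∎

### A.7 Proof of Theorem 15

**Part (a).** Let $g_j=\lfloor w_j/\tau\rfloor$, and declare $i\succ j$ when $g_i\ge g_j+2$. This partial order is obtained from some $P_t$ by deletions and duplications, so it lies in $\mathcal F$. The operation has width $2\tau=\sqrt2\varepsilon$.

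Let $\|w-v\|<\varepsilon$ and $x=(w+v)/2$. If $i\succ j$ at $w$, then $w_i-w_j>\tau$, and (1) gives $x_i-x_j>\tau-\sqrt2\varepsilon/2=0$. The same holds for $v$. Any permutation that sorts $x$ is therefore a linear extension of both outputs.

**Part (b).** Every tier list is obtained from a total order by duplications. So $\mathcal F$ contains the outputs of the gap rule, which gives the upper bound. It also contains the antichains $P_1$ and $P_2$, so $t\ge3$.

For the lower bound, let $\mathcal R$ be $\varepsilon$-compatible, with width $\eta$ and outputs in $\mathcal F$. Let $G(w)$ be the graph joining the incomparable pairs of $\mathcal R(w)$. Transitivity has the following consequence:

$(*)$ If $y,y'$ are incomparable and both are comparable to $x$, then $x$ is above both or below both.

Applying $(*)$ along paths shows that, of any two components of $G(w)$, one lies entirely above the other. The components thus form a tier list $\mathcal R'(w)\supseteq\mathcal R(w)$. In particular, $\mathcal R'$ is $\varepsilon$-compatible.

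We claim that $G(w)$ has no induced path $x_1,\dots,x_t$. Suppose it does. The endpoints are comparable, and after reversing the path if necessary we have $x_t\succ x_1$. Every pair $(a,b)$ with $a\ge b+2$ can be reached from $(t,1)$ by decreasing $a$ or increasing $b$ one step at a time, while keeping $a\ge b+2$. Applying $(*)$ at each step gives $x_a\succ x_b$. So these items induce $P_t$. This is impossible, because $\mathcal F$ is closed under deletion.

Shortest paths are induced, so any two items in the same component are joined by a path with at most $t-2$ edges. The scores at the ends of an edge differ by less than $\eta$. Hence, if $w_i-w_j\ge(t-2)\eta$, then $i$ and $j$ lie in different components. The component of $i$ is the higher one, since $(t-2)\eta\ge\eta$. Thus $\mathcal R'$ has width $(t-2)\eta$, and Theorem 6 completes the proof. ∎

### A.8 Proof of Lemma 10

Let $\kappa(z)=r^{-L/2}\prod_j\cos(\pi z_j/(2r))$ on $[-r,r]^L$, and let $\kappa=0$ elsewhere. Then $q_x=\kappa(\cdot-x)^2$ is a probability density. Draw one race, and let $Q(x)$ be the location of its earliest point under $q_x$. On the null event that there is no unique earliest point, put $Q(x)=x$. In both cases $\|Q(x)-x\|_\infty\le r$.

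Write $q_-=\min(q_x,q_{x'})$ and $q_+=\max(q_x,q_{x'})$. A point $(z,t)$ with $q_-(z)>0$ is earliest under both densities if no other point $(z',t')$ satisfies $t'\le t\,q_+(z')/q_-(z)$. This region has measure $t\int q_+/q_-(z)$, and at most one point of the race has the stated property. By the Mecke formula (Last and Penrose, 2017, Thm. 4.1),
$$\mathbb P\{Q(x)=Q(x')\}\ge\int_{\{q_->0\}}\int_0^\infty\exp\Big(-\frac{t\int q_+}{q_-(z)}\Big)\,dt\,dz=\frac{\int q_-}{\int q_+}\ge1-\|q_x-q_{x'}\|_{L^1}.$$

The function $\kappa$ is Lipschitz, and its partial derivatives are orthogonal in $L^2$, each with norm $\pi/(2r)$. By the Cauchy–Schwarz inequality and integration along the segment from $x$ to $x'$,
$$\|q_x-q_{x'}\|_{L^1}\le2\|\kappa(\cdot-x)-\kappa(\cdot-x')\|_{L^2}\le2\|\langle x-x',\nabla\kappa\rangle\|_{L^2}=\frac\pi r\|x-x'\|.\qquad ∎$$

### A.9 Proof of Lemma 16

**A map built from distances.** For each $S$, define the $1$-Lipschitz function
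$$f_S(w)=\big(\rho/2-\operatorname{dist}(w,A_S)\big)_+,$$
with $f_S=0$ if $A_S$ is empty. By (i), the sets $S$ with $f_S(w)>0$ form a chain $\mathcal C(w)$. Let $b_S$ be the orthogonal projection onto $H_d$ of the indicator vector of $S$, and define
$$\Phi:H_d\to H_d,\qquad\Phi(w)=\sum_Sf_S(w)\,b_S .$$

Sort the coordinates of $\Phi(w)$ in decreasing order. If $\mathcal C(w)$ contains a set $S$ of size $k$, then $S$ indexes the $k$ largest coordinates, and the gap between the $k$th and $(k+1)$st coordinates is $f_S(w)$. Otherwise that gap is zero. In particular, $\Phi(w)$ determines all the values $f_S(w)$.

Let $V\subset H_d$ be the set of vectors whose consecutive sorted gaps are all smaller than $\rho/2$. This set is star-shaped about $0$, and hence connected. Since $f_S(w)=\rho/2$ exactly when $w\in\overline{A_S}$, we have $\Phi^{-1}(V)=U$.

**The image of $\Phi$ contains $V$.** Put $B'=B+\rho$, and suppose that $f_S(w)>0$. By (ii) and (1), we have $w_i-w_j\ge-B'$ for all $i\in S$ and $j\notin S$. It follows that
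$$\max_{i\in S}w_i\ge\max_\ell w_\ell-B'\qquad\text{and}\qquad\min_{j\notin S}w_j\le\min_\ell w_\ell+B' .$$
So at least one of the differences $w_i-w_j$ is at least $\operatorname{range}(w)-2B'$. Since the coordinates of $w$ sum to zero,
$$\langle b_S,w\rangle=\frac1d\sum_{i\in S,\ j\notin S}(w_i-w_j)\ \ge\ \frac{\operatorname{range}(w)-(d^2+2)B'}{d}.$$

Choose a ball in $H_d$, centered at $0$, so large that its boundary sphere misses $U$ and the last expression is positive on that sphere. This is possible by (iii), and because the range is a norm on $H_d$. On the sphere, at least one $f_S$ is positive, so $\langle\Phi(w),w\rangle>0$.

The straight-line homotopy from $\Phi$ to the identity therefore avoids $0$ on the sphere. Hence the Brouwer degree of $\Phi$ on the ball, at the value $0$, equals one. The image of the sphere is disjoint from the connected set $V$, so the degree equals one at every point of $V$. In particular, every point of $V$ is a value of $\Phi$.

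**One cube for each permutation.** Fix a maximal chain $S_1\subset\dots\subset S_{d-1}$ of nonempty proper subsets of $[d]$. Let
$$F=(f_{S_1},\dots,f_{S_{d-1}}),\qquad W=F^{-1}\big((0,\rho/2)^{d-1}\big).$$
The set $W$ is open. For $w\in W$, the chain $\mathcal C(w)$ equals the chosen chain, by maximality. Thus $W\subseteq U$, and the sets $W$ belonging to different maximal chains are disjoint.

For any $c\in(0,\rho/2)^{d-1}$, the vector $\sum_kc_kb_{S_k}$ lies in $V$, so it equals $\Phi(w)$ for some $w$. Reading off its sorted gaps gives $F(w)=c$. Hence $F(W)=(0,\rho/2)^{d-1}$.

The map $F$ is Lipschitz and therefore differentiable almost everywhere. In orthonormal coordinates on $H_d$, each row of its Jacobian has norm at most one, so $|\det DF|\le1$ by Hadamard's inequality. The area formula for Lipschitz maps (Federer, 1969, 3.2.3) yields
$$(\rho/2)^{d-1}=\operatorname{vol}\big(F(W)\big)\le\int_W|\det DF|\le\operatorname{vol}(W).$$
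Summing over the $d!$ maximal chains proves the lemma. ∎
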